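# Sylvester-like Variational Inequality Problems with Circulant Coefficients Are as Hard as Sparse Linear Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of solving the Sylvester-like variational inequality problem, also called the linear matrix equation complementarity problem (LMECP),

$$X\ge \mathbf 0,\qquad W=AX+XB-F\ge \mathbf 0\qquad\text{and}\qquad \langle X,W\rangle=0. \tag{1}$$

Here $A,B,F\in\mathbf R^{n\times n}$ are given, inequalities are entrywise, and $\langle X,W\rangle=\mathrm{Tr}(X^\top W)$.

Stacking the columns of $X$ turns (1) into a linear complementarity problem (LCP) with $n^2$ unknowns and matrix $I\otimes A+B^\top\otimes I$. To avoid this large LCP, Zheng [17] keeps the matrix form and studies a projection method and the alternating direction implicit (ADI) method of Lin and Cryer [13]. For the equation $AX+XB=F$ the matrix form saves a great deal. The equation can be solved in $O(n^3)$ operations [1, 15], and in $O(n^2\log n)$ operations by the fast Fourier transform when $A$ and $B$ are circulant. We ask whether (1) has a comparable solver, at least when $A=B$ is a symmetric positive definite circulant.

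We show that such a solver would be an equally fast solver for general sparse linear programs. We give explicit sparse positive semidefinite circulants $A_n$ with the following properties.

- Every nonempty polytope $\{x\ge0:Cx=b\}$ in the unit cube, where $C$ has $N$ nonzero entries $\pm1$ and no zero row or column, is affinely isomorphic to the solution set of (1) with $A=B=A_n$ and $n=O(\sqrt N\log^4N)$. Apart from the choice of $n$, the polytope enters only through $F$ (Theorem 1).
- Let $\gamma\ge1$, and ignore factors polynomial in the number of bits of data and accuracy and in the logarithm of the size. Then (1) with $A=B=A_n+\mu I$, $\mu>0$, can be solved in time $n^{2\gamma}$ if and only if feasible linear programs with bounded variables and $N$ nonzero coefficients can be solved in time $N^\gamma$ (Theorem 2).
- For infinitely many $n$, and exponentially small $\mu>0$, the solution has $2^{\Omega(n^2/\log^8n)}$ different supports as $F$ runs along a suitable segment (Theorem 3).

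Thus an $n^3$ method for (1) would give an $N^{3/2}$ method for sparse linear programs. All bounds known to us for that problem, and even for general sparse linear systems, are at least quadratic in $N$; see [5, 14]. The matrices $A_n$ have nonnegative entries and couple distant indices. Our results therefore do not apply to matrices of fixed bandwidth or to M-matrices. For LCPs with a graph Laplacian, nearly linear time is known [4].

The closest earlier work concerns other structured problems. De Loera and Onn [7] represent every rational polytope as a three-way table with prescribed line sums, with a polynomial increase in size. Kyng and Zhang [12] reduce general linear systems to structured ones with little overhead. Ding, Kyng and Zhang [8], sharpening Itai [10], do the same for linear programs and two-commodity flows. In these reductions the underlying graph is built from the input. We borrow the use of line sums and of short equations from these papers. What is new here is that a nearly linear number of unknowns suffices with a fixed operator, which is a Kronecker sum of circulants.

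Let $n>1$ be squarefree. Denote

$$A_n=\sum_{p\mid n}J_p,\qquad (J_p)_{ij}=\begin{cases}1,& i\equiv j \pmod{n/p},\\ 0,&\text{otherwise,}\end{cases} \tag{2}$$

where $p$ runs over primes and $i,j\in\mathbf Z/n\mathbf Z$. This is a symmetric circulant whose off-diagonal entries are $0$ or $1$. Its eigenvalues are $\sum_{p\mid\gcd(k,n)}p$ for $0\le k<n$, so $0\preceq A_n\preceq nI$. If all prime factors of $n$ are $O(\log n)$, as they will be in our reduction, each row has $O(\log^2n)$ nonzero entries.

We call an index pair $u=(i,j)$ a *cell*. By the Chinese remainder theorem, a cell is determined by its *coordinates*, the residues of $i$ and of $j$ modulo the primes dividing $n$. A *line* is a set of cells obtained by letting one coordinate take all its values while the others stay fixed. From (2),

$$Q(T):=\langle T,A_nT+TA_n\rangle=\sum_{\text{lines }\ell}\Big(\sum_{u\in\ell}T_u\Big)^2. \tag{3}$$

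A cell is *interior* if none of its coordinates is zero. Arbitrary values on the interior cells extend uniquely to a matrix $T$ with $Q(T)=0$, by

$$T_u=(-1)^{z(u)}\sum_v T_v. \tag{4}$$

Here $z(u)$ is the number of zero coordinates of $u$, and $v$ runs over the interior cells that agree with $u$ in its nonzero coordinates. Indeed, (4) makes every line sum vanish, and uniqueness follows by induction on $z(u)$.

First, we write a sparse linear system into such a matrix by prescribing some of its entries. We need the classical routing lemma for rearrangeable networks [2].

**Lemma 1** *Every permutation $\pi$ of a finite product $\Omega=\Omega_1\times\dots\times\Omega_D$ is a product of $2D-1$ permutations, each of which changes at most one specified coordinate. The factors can be computed in time $|\Omega|(D+\log|\Omega|)^{O(1)}$.*

*Proof.* The case $D=1$ is trivial. For $D>1$, form a bipartite multigraph on two copies of $\Omega_2\times\dots\times\Omega_D$. For each $a\in\Omega$, it has an edge joining the last $D-1$ coordinates of $a$ to those of $\pi(a)$. This graph is $|\Omega_1|$-regular, so by König's theorem it has a proper edge coloring by the elements of $\Omega_1$.

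Change the first coordinate of each $a$ to its color. For each color, the required change of the other coordinates is a permutation of $\Omega_2\times\dots\times\Omega_D$. Carry these out simultaneously by induction, and then correct the first coordinate. A bipartite multigraph with $E$ edges and degree $\Delta$ can be edge colored in $O(E\log\Delta)$ steps [6], which gives the time bound. ∎

**Lemma 2** *Let $C\in\{0,\pm1\}^{r\times k}$ have $N\ge2$ nonzero entries and no zero row or column. In time $N\log^{O(1)}N$ one can compute from $C$ a squarefree integer $n$ with*

$$N\le n^2,\qquad n=O(\sqrt N\log^4N),$$

*and with all prime factors $O(\log N)$, together with a set $\Phi$ of cells, distinct cells $u_1',\dots,u_r'\in\Phi$ and distinct cells $u_1,\dots,u_k\notin\Phi$, such that the following holds. For $b\in\mathbf R^r$, put $\phi_{u_i'}=b_i$ and $\phi_u=0$ on the rest of $\Phi$.*

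*(a) If $Cx=b$, there is exactly one matrix $T$ with $Q(T)=0$, $T=\phi$ on $\Phi$, and $T_{u_j}=x_j$ for all $j$. If moreover $x\in[0,1]^k$, then $|T_u|\le n^4$ for all $u$.*

*(b) Suppose that all line sums of a matrix $T$, and all differences $T_u-\phi_u$ with $u\in\Phi$, have modulus at most $\rho$. Then $x_j=T_{u_j}$ satisfies $\|Cx-b\|_\infty\le n^2\rho$.*

*Proof.* *Short equations.* Introduce a variable $y_{ij}$ for each nonzero $C_{ij}$, and identify $x_j$ with the first such variable in column $j$. Whenever $C_{ij}$ and $C_{i'j}$ are consecutive nonzero entries of a column, require

$$y_{ij}-y_{i'j}=0. \tag{5}$$

If the nonzero entries of row $i$ lie in columns $j_1<\dots<j_m$, introduce variables $z_{i0},\dots,z_{im}$ and require

$$z_{it}-z_{i,t-1}-C_{ij_t}y_{ij_t}=0,\qquad 1\le t\le m. \tag{6}$$

Together with the *end conditions* $z_{i0}=0$ and $z_{im}=b_i$, these equations are equivalent to $Cx=b$, and $x$ determines all the variables. There are at most $3N$ variables and at most $2N$ equations (5), (6). By taking alternate equations along each column and along each row, we split the equations into four classes such that no variable occurs twice in a class.

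*Coordinates.* Let $p_1<p_2<\cdots$ be the primes, and let $d\ge3$ be minimal with $\prod_{i\le d}(p_i-1)^2\ge12N$. Let $q'<q$ be the two smallest primes greater than $\max(p_d,32d+8)$, and put

$$n=p_1\cdots p_d\,q'q.$$

Chebyshev's estimates and Bertrand's postulate give $q=O(\log N)$. We have $\prod_{i\le d}p_i/(p_i-1)\le p_d$, and minimality gives $\prod_{i\le d}(p_i-1)\le p_d\sqrt{12N}$. Hence $n=O(\sqrt N\log^4N)$. Also $n^2\ge12N(q'q)^2$.

We group the coordinates of an interior cell as follows.

- The $2d$ residues modulo $p_1,\dots,p_d$ form its *address*. The set $\Omega$ of addresses has at least $12N$ elements.
- The row residue modulo $q'$ is its *lane*. The address and the lane form its *position*.
- The two residues modulo $q$ form its *clock*.

Write $[w,s,t]$ for the cell with position $w$ and clock $(s,t)$ whose remaining coordinate, the column residue modulo $q'$, equals $1$.

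*Moving the variables.* Regard each variable as a token with a position and a sign. Initially the tokens have distinct addresses, lane $1$ and sign $+$. We use two kinds of steps.

A *move* acts in one coordinate of the position. It is permitted if no two tokens have positions that agree outside this coordinate. Each token either stays, or changes this coordinate and reverses its sign.

A *test* of a class changes nothing. It is permitted if two conditions hold for each equation of the class. Its tokens must lie on one line of positions, in the direction of the row residue modulo $5$, that contains no other token. Their signs must equal their coefficients in the equation.

We claim that any class can be brought to a test from any configuration with distinct addresses. There are $|\Omega|/4\ge3N$ lines of addresses in the test direction, each with four addresses. Give each equation of the class its own line, and do the same for each token not occurring in the class. Choose a permutation of $\Omega$ that sends the tokens to their lines, and split it into $4d-1$ factors by Lemma 1.

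A factor that changes the address coordinate $a_\nu$ is realized by two moves. The first sends each token to the lane numbered by its current $a_\nu$. This is permitted because the addresses are distinct. The second changes $a_\nu$ as required. This is permitted because two tokens that agree in the lane and in all other address coordinates would have the same address. The addresses remain distinct.

Three further lane moves bring each token to lane $1$ with any prescribed sign. A token outside lane $1$ can get there with one or two lane changes, and a token in lane $1$ with zero or three. The test is now permitted, which proves the claim.

Each class takes $2(4d-1)+3+1=8d+2$ steps. All four classes take $\Theta=32d+8<q$ steps.

*Cells.* If a token has position $w$ before step $\tau$ and position $w'$ after it, assign to it the cells

$$[w,\tau,\tau],\qquad [w',\tau,\tau],\qquad [w',\tau+1,\tau].$$

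The second is omitted if $w=w'$, and the third is omitted if $\tau=\Theta$. Listed in order of $\tau$, the cells of a token form a path of fewer than $3q$ cells, in which consecutive cells lie on a common line. Call these cells *active*. The paths are disjoint, because positions are distinct between steps, and during a move different tokens use different lines.

*Select* each line through two consecutive cells of a path. For each test step $\tau$, also select the lines of the tested equations at clock $(\tau,\tau)$.

A selected line contains no active cells other than the two or three for which it was selected. For a line in a position coordinate, this is the condition under which the move or test was permitted. For a line in a clock coordinate, it holds because active cells have clocks $(\tau,\tau)$ or $(\tau+1,\tau)$, and such a line contains at most two clocks of these forms.

Let $\Phi$ consist of

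- all interior cells that are not active;
- the unique non-interior cell of each selected line;
- the first cells of the paths of $z_{i0}$ and $z_{im}$, for each row $i$.

Let $u_i'$ be the first cell of $z_{im}$, and let $u_j$ be the first cell of $x_j$. The construction takes time $n^2\log^{O(1)}n=N\log^{O(1)}N$.

*Proof of (a).* Suppose $Q(T)=0$ and $T=\phi$ on $\Phi$. On a selected line all inactive entries vanish, so the active entries sum to zero. Thus consecutive entries along a path are opposite. Give each variable the value of its first cell. Passing from one step to the next reverses the sign twice. Hence at each test, the cell of a token holds its value multiplied by its current sign. The test lines therefore express exactly (5) and (6), and the prescribed first cells express the end conditions. It follows that $x$ determines all interior entries, and (4) determines the others.

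Conversely, suppose $Cx=b$. Fill the paths in this way, set the other interior entries to zero, and extend by (4). The interior entries of each selected line sum to zero, so its non-interior entry vanishes. Hence $T=\phi$ on $\Phi$. If $x\in[0,1]^k$, the interior entries have modulus at most $N$, and (4) gives $|T_u|\le n^2N\le n^4$.

*Proof of (b).* A line has at most $q$ cells, so the active entries of a selected line have a sum of modulus at most $q\rho$. Each entry on a path is therefore within $3q^2\rho$ of the first entry multiplied by the appropriate sign. With the variables read from the first cells, each equation (5), (6) has a residual of modulus at most $10q^2\rho$.

The quantity $(Cx-b)_i$ is a signed sum of at most $2N$ such residuals and of the errors in two end conditions. Its modulus is at most $20Nq^2\rho+2\rho\le n^2\rho$. ∎

Next, we turn Lemma 2 into an instance of (1). Consider the linear program

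$$\min\ c^\top x\quad\text{over}\quad \mathcal S=\{x\ge0: Cx=b\}, \tag{7}$$

where $C$ is as in Lemma 2, $c\in[0,1]^k$, and $\emptyset\ne\mathcal S\subseteq[0,1]^k$. We call $x\ge0$ an *$\varepsilon$-solution* if $\|Cx-b\|_\infty\le\varepsilon$ and $c^\top x$ exceeds the minimum by at most $\varepsilon$.

**Algorithm 1** Reduction of the linear program (7) to LMECP (1)

1. Input $C,b,c$ and parameters $\mu,\eta\ge0$.
2. Compute $n$, $\Phi$, $\phi$ and $u_1,\dots,u_k$ as in Lemma 2.
3. Set $\Lambda_u=\phi_u$ on $\Phi$, $\Lambda_{u_j}=0$, and $\Lambda_u=-n^4$ elsewhere.
4. Set $E_u=1$ on $\Phi$, $E_{u_j}=\eta c_j$, and $E_u=0$ elsewhere.
5. Solve (1) with $A=B=A_n+\mu I$ and $F=-(A_n\Lambda+\Lambda A_n)-E$.
6. Return $x=(X_{u_1},\dots,X_{u_k})$.

**Theorem 1** *Under the assumptions on (7), Algorithm 1 has the following properties.*

*(i) If $\mu=\eta=0$, the map $X\mapsto x$ is an affine bijection from the solution set of (1) onto $\mathcal S$.*

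*(ii) If $0<\varepsilon\le1$ and*

$$0<\eta\le\frac{\varepsilon^2}{4n^6},\qquad 0<\mu\le\frac{\varepsilon\eta}{4n^{10}},$$

*then (1) has a unique solution, and $x$ is an $\varepsilon$-solution of (7).*

*Proof.* The matrix $AX+XB-F$ is the gradient of the convex function

$$\Psi(X)=\tfrac12Q(X+\Lambda)+\mu\|X\|_F^2+\sum_{u\in\Phi}X_u+\eta\sum_jc_jX_{u_j}.$$

Hence the solutions of (1) are the minimizers of $\Psi$ over $X\ge\mathbf 0$. All four terms are nonnegative on this set.

For $x^*\in\mathcal S$, take $T$ from Lemma 2(a) and put $X^*=T-\Lambda$. Then $0\le X^*_u\le2n^4$ for all $u$. Also $X^*$ vanishes on $\Phi$, and $X^*_{u_j}=x^*_j$. Therefore

$$\Psi(X^*)\le4\mu n^{10}+\eta\,c^\top x^*. \tag{8}$$

If $\mu=\eta=0$, the minimum is zero. It is attained exactly at those $X\ge\mathbf 0$ for which $T=X+\Lambda$ satisfies $Q(T)=0$ and $T=\phi$ on $\Phi$. Lemma 2(b) with $\rho=0$ shows that $x\in\mathcal S$ for such $X$. Lemma 2(a) and the construction of $X^*$ show that the map is bijective. This proves (i).

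In case (ii), $\Psi$ is strongly convex, so the minimizer $X$ is unique. Apply (8) to an optimal $x^*$. Since $c^\top x^*\le N\le n^2$,

$$\Psi(X)\le\eta(\varepsilon+c^\top x^*)\le2\eta n^2\le\frac{\varepsilon^2}{2n^4}.$$

The first inequality gives $c^\top x\le c^\top x^*+\varepsilon$. By (3), the last bound shows that Lemma 2(b) applies to $X+\Lambda$ with $\rho=\varepsilon/n^2$. Hence $\|Cx-b\|_\infty\le\varepsilon$. ∎

The order $n$ in (i) is optimal up to the logarithmic factor. Indeed, the cube defined by $x_j+\bar x_j=1$ has dimension $N/2$, which forces $n^2\ge N/2$. Three further consequences follow from the same proof.

- *Lyapunov-like problems.* Replace $A$ by the circulant $A\otimes I_2$, and $F$ by the symmetric matrix $F\otimes e_1e_2^\top+F^\top\otimes e_2e_1^\top$. The new problem splits into four problems of order $n$, with right-hand sides $0$, $F$, $F^\top$ and $0$. Thus the reduction also applies with $B=A^\top$ and symmetric $F$.
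- *Two eigenvalues.* The proof of Theorem 1 remains valid if $A_n$ is replaced by a symmetric matrix $A'\succeq A_n$ with the same null space. One choice is $n$ times the orthogonal projector onto the range of $A_n$, which is a dense circulant. Then $A$ has only the eigenvalues $\mu$ and $n+\mu$. For $\mu>0$, Peaceman–Rachford ADI with these two shifts solves the equation $AX+XA=F$ exactly in two sweeps.
- *Active set steps.* Take $\mu=\eta=0$, and let $Cx=b$ be any consistent system with $C$ as in Lemma 2. The linear equations $X_u=0$ for $u\in\Phi$ and $W_u=0$ for $u\notin\Phi$ describe the minimizers of $Q(X+\Lambda)$ among matrices vanishing on $\Phi$. By Lemma 2, their solutions correspond bijectively to those of $Cx=b$. So the system for a single active set already contains a general sparse system with coefficients $0,\pm1$.

We now compare running times. For an integer $\beta\ge1$, define the following two problems.

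**LP$(N,\beta)$.** The input is a feasible program $\min\{c^\top x:Cx=b,\ x\in[0,1]^k\}$. The matrix $C$ has $N\ge2$ nonzero entries and no zero row or column. The entries of $C$ and $c$ lie in $[-1,1]$, and all data are integer multiples of $2^{-\beta}$. The task is to find $x\in[0,1]^k$ such that $\|Cx-b\|_\infty\le2^{-\beta}$ and $c^\top x$ exceeds the minimum by at most $2^{-\beta}$.

**LMECP$(n,\beta)$.** The input is (1) with squarefree $n>1$ and $A=B=A_n+2^{-\beta}I$. The entries of $F$ are integer multiples of $2^{-\beta}$ of modulus at most $2^\beta$. The task is to approximate each entry of $X$ within $2^{-\beta}$.

The condition number of $A$ is at most $1+n2^\beta$. A factor polynomial in $\beta+\log n$ therefore allows any polylogarithmic dependence on conditioning and accuracy.

**Theorem 2** *Let $\gamma\ge1$. Then LMECP$(n,\beta)$ can be solved in time $n^{2\gamma}(\beta+\log n)^{O(1)}$ if and only if LP$(N,\beta)$ can be solved in time $N^\gamma(\beta+\log N)^{O(1)}$.*

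*Proof.* Suppose first that the LMECP solver exists. Write each nonzero coefficient as $C_{ij}=\sigma_{ij}\sum_{s\in S_{ij}}2^{-s}$, where $\sigma_{ij}=\pm1$ and $S_{ij}\subseteq\{0,\dots,\beta\}$. Put $h_{j0}=x_j$, and introduce nonnegative variables $\bar x_j,h_{js},h'_{js}$ for $1\le s\le\beta$, subject to

$$x_j+\bar x_j=1,\qquad h_{js}=h'_{js},\qquad h_{js}+h'_{js}=h_{j,s-1},\qquad \sum_{j}\sum_{s\in S_{ij}}\sigma_{ij}h_{js}=b_i.$$

Use the objective $\sum_j\big(\max(c_j,0)\,x_j+\max(-c_j,0)\,\bar x_j\big)$. On the feasible set it differs from $c^\top x$ by a constant. This is an equivalent program of the form (7) with $O(N\beta)$ nonzero coefficients.

An $\varepsilon$-solution of this program satisfies $x_j\le1+\varepsilon$ and, by induction on $s$, $|h_{js}-2^{-s}x_j|\le2\varepsilon$. Truncating $x$ to $[0,1]^k$ therefore solves the original program with errors $O(N\beta\varepsilon)$.

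Apply Theorem 1(ii), taking $\varepsilon$ and $\eta$ to be sufficiently small powers of two and $\mu=2^{-\beta'}$. We can choose $\beta'=O(\beta+\log N)$ so large that the resulting problem is an instance of LMECP$(n,\beta')$, and so that entrywise errors $2^{-\beta'}$ in $X$ stay within the required tolerance. Since $n^2=N(\beta+\log N)^{O(1)}$, this gives the stated time for LP$(N,\beta)$.

Conversely, suppose that the LP solver exists, and put $\mu=2^{-\beta}$. The solution $X^*$ of (1) minimizes

$$\Psi(X)=\tfrac12Q(X)+\mu\|X\|_F^2-\langle F,X\rangle$$

over $X\ge\mathbf 0$. From $\Psi(X^*)\le0$ we get $\|X^*\|_F\le n4^\beta$. Strong convexity gives $\Psi(X)-\Psi(X^*)\ge\mu\|X-X^*\|_F^2$ for $X\ge\mathbf 0$. It therefore suffices to minimize $\Psi$ within $8^{-\beta}$.

Let $R$ and $\nu$ be the least powers of two with $R\ge n4^\beta$ and $\nu\ge n$. Write $X=RZ$ with $Z\in[0,1]^{n\times n}$. By (3), $\Psi(RZ)/(R\nu)^2$ is a linear function with coefficients in $[-1,1]$ plus a sum of terms $\omega y^2$. Here $\omega\in[0,1]$, and $y\in[0,1]$ is either an entry of $Z$ or a line sum divided by $\nu$. These linear forms have $O(n^2\log n)$ nonzero coefficients in total.

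We replace each square by a polyhedral approximation. The idea is due to Ben-Tal and Nemirovski [3], and we use it in a sawtooth form related to [16]. Introduce $\xi_1,\dots,\xi_m\in[0,1]$, put $\zeta_0=y$ and $\zeta_s=2\xi_s-1$, and require $\xi_s\ge\pm\zeta_{s-1}$. Since $4\xi_s-1=4\xi_s^2-\zeta_s^2$,

$$\sum_{s=1}^m4^{-s}(4\xi_s-1)=y^2-4^{-m}\zeta_m^2+\sum_{s=1}^m4^{1-s}(\xi_s^2-\zeta_{s-1}^2). \tag{9}$$

The left side is at most $y^2$ for the feasible choice $\xi_s=|\zeta_{s-1}|$. It is at least $y^2-4^{-m}-3\delta$ whenever the inequalities are violated by at most $\delta$.

Substitute the left side of (9) for each $y^2$. Turn the inequalities into equations by using the slack variables $(\xi_s\mp\zeta_{s-1})/2\in[0,1]$. This gives a feasible linear program with $O(mn^2\log n)$ nonzero coefficients. Solving it to accuracy $2^{-\beta'}$ yields $Z$ with

$$\Psi(RZ)-\Psi(X^*)\le O(R^2\nu^2n^2\log n)\,(4^{-m}+2^{-\beta'}).$$

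For suitable $m,\beta'=O(\beta+\log n)$, the right side is at most $8^{-\beta}$, and all data are multiples of $2^{-\beta'}$. The program has $n^2(\beta+\log n)^{O(1)}$ nonzero coefficients, which proves the stated time for LMECP$(n,\beta)$. ∎

Finally, we derive a lower bound that needs no assumption on linear programming. Parametric pivoting methods follow the solution along a segment $F_0+tF_1$ and change the active set as they go.

If $I\otimes A+B^\top\otimes I$ is a nonsingular M-matrix, the solution is the least element of $\{X\ge\mathbf 0:AX+XB\ge F\}$. Each entry is then convex in $t$ and vanishes on a possibly empty interval, so only $O(n^2)$ supports occur. For symmetric positive definite LCPs, pivoting methods can take exponentially many steps [9], but placing such an example in the factor $A$ gives an exponent of order only $n$. The next theorem comes close to the trivial upper bound $2^{n^2}$.

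**Theorem 3** *For infinitely many $n$ there are $\mu\ge2^{-O(n^2)}$ and matrices $F_0,F_1$ such that the unique solution of (1) with $A=B=A_n+\mu I$ and $F=F_0+tF_1$ has $2^{\Omega(n^2/\log^8n)}$ different supports as $t$ ranges over $[0,1]$.*

*Proof.* We use a deformed cube of Klee–Minty type [11]. For $m\ge2$, minimize $\sum_{s=1}^m8^{-s}\xi_s$ over nonnegative variables subject to

$$\xi_1=t,\qquad \xi_s+\bar\xi_s=1\quad(s\le m),$$

$$\xi_s-\bar\xi_s=f_s-g_s,\qquad \xi_{s+1}=f_s+g_s\quad(s<m).$$

This has the form (7) with $N=9m-6$. The sequence $\xi_1^*=t$, $\xi_{s+1}^*=|2\xi_s^*-1|$ extends to a feasible point.

For an $\varepsilon$-solution, put $e_1=\xi_1-t$, $e_{s+1}=\xi_{s+1}-|2\xi_s-1|$ and $\Delta_s=\xi_s-\xi_s^*$. The constraints give $e_s\ge-3\varepsilon$, hence $e_s\ge|e_s|-6\varepsilon$. We also have $\Delta_1=e_1$ and $|\Delta_{s+1}-e_{s+1}|\le2|\Delta_s|$, so that

$$|\Delta_s-e_s|\le\sum_{j<s}2^{s-j}|e_j|.$$

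Near optimality now yields

$$\varepsilon\ge\sum_s8^{-s}\Delta_s\ge\sum_j8^{-j}\Big(e_j-\frac{|e_j|}3\Big)\ge\frac23\sum_j8^{-j}|e_j|-\frac67\varepsilon.$$

Thus $\sum_j8^{-j}|e_j|\le3\varepsilon$, and $|\Delta_m|\le3\cdot8^m\varepsilon$. Choose $\varepsilon=8^{-m}/12$, so that $|\Delta_m|\le1/4$.

Apply Algorithm 1 with the largest $\eta$ and $\mu$ allowed by Theorem 1(ii). Since $m\le n^2$, we have $\mu\ge2^{-O(n^2)}$. Only $b$ depends on $t$, so $F$ is affine in $t$. One fixed entry of the solution $X(t)$ stays within $1/4$ of $\xi_m^*(t)$. At the points $t_j=j2^{1-m}$, $0\le j\le2^{m-1}$, the function $\xi_m^*$ takes the values $0$ and $1$ alternately.

If $X(t')$ and $X(t'')$ have the same support, their convex combinations solve (1) at the intermediate parameters. By uniqueness, $X(t)$ is then affine on $[t',t'']$. This is impossible on an interval that contains three consecutive points $t_j$. Hence $X(t_0),X(t_2),X(t_4),\dots$ have pairwise different supports, and there are more than $2^{m-2}$ of them. Since $n=O(\sqrt m\log^4m)$ and $m\le n^2$, we have $m=\Omega(n^2/\log^8n)$. ∎
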